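\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[authoryear,round]{natbib}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand*{\tbar}{\bar{t}}
\newcommand*{\fbar}{\bar{f}}
\newcommand*{\ttau}{\tilde{\tau}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\F}{\mathcal{F}}
\newcommand*{\Lag}{\mathcal{L}}
\newcommand*{\KL}{\mathrm{KL}}
\newcommand*{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Finding High-Accuracy Traffic Equilibria by Adjusting Capacities in the Stable Dynamics Model and the Beckmann Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computing a traffic equilibrium of the stable dynamics model to high accuracy is as hard as linear programming, and the known bounds for dual gradient methods are of order $1/\eps^2$ for a duality gap $\eps$. We ask what happens if a method may lower each road capacity by at most a fraction $\delta$, and must then solve the network it has chosen. We prove that the dependence on $\eps$ becomes polylogarithmic on every directed network, with no condition number in the bound. For both the stable dynamics and the Beckmann models, a link-based method needs $\tilde O(|E|/\delta^2)$ runs of Dijkstra's algorithm, where $E$ is the set of links. For the stable dynamics model with a set $O$ of origins, an accelerated primal-dual method takes time $\tilde O(|O|\,|E|^{1+o(1)}/\delta)$. Here $\tilde O$ hides powers of the logarithms of $1/\eps$, $1/\delta$ and the data. Both methods are deterministic.
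\end{abstract}

\section{Introduction}

A static traffic model relates the travel time $t_e$ on a link $e$ to its flow $f_e$, its free flow time $\tbar_e$ and its capacity $c_e$. The Beckmann model \citep{beckmann} is normally used with the BPR function
\begin{equation}\label{eq:bpr}
    t_e = \tau_e(f_e; c_e) = \tbar_e \left(1 + \rho \left(f_e / c_e\right)^{1/\mu}\right),
\end{equation}
where typically $\rho = 0.15$ and $\mu = 0.25$. The stable dynamics model \citep{nesterov} requires instead that
\begin{equation}\label{eq:sd}
    f_e \le c_e, \qquad t_e \ge \tbar_e, \qquad (t_e - \tbar_e)(c_e - f_e) = 0.
\end{equation}
In an equilibrium of either model all drivers take shortest routes. We write $\fbar_e$ for the capacities given in the input.

\citet{kg} solve the dual problems of both models by universal gradient methods. They reach a duality gap $\eps$ in $O(1/\eps^2)$ iterations, with constants that depend polynomially on the demands and on the size of the solution. In the stable dynamics model their flows slightly violate the capacities. They repair this by mixing in a flow that has spare capacity on every link, which fits the flows to the capacities.

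We study the opposite repair, in which \emph{the capacities are fitted to the flows}. To see why this is reasonable, take the example of two parallel routes from that paper. The free flow times are 0.5~h and 1~h, and the faster route has capacity 2000~veh/h. For a demand of 2000~veh/h, every time between 0.5~h and 1~h is an equilibrium time. With capacity 2001~veh/h the time is 0.5~h, and with 1999~veh/h it is 1~h. No survey can tell these three networks apart, so an accurate equilibrium of any one of them is an acceptable answer. This leads to our question: \emph{how hard is it to find a high-accuracy equilibrium for some capacities $c$ with $(1-\delta)\fbar \le c \le \fbar$?} The graph, the demands and the free flow times must stay as they are.

For $\delta = 0$ a fast method is unlikely. The stable dynamics model is a minimum-cost multicommodity flow problem, and solving such problems to high accuracy is as hard as linear programming already for two commodities \citep{itai, dkz}. Cutting plane methods spend $\tilde O(|E|^3)$ operations besides the shortest paths \citep{lsw}, and the interior point bound of \citet{bz} is at least quadratic in the number of nodes. For the Beckmann model the Frank--Wolfe method needs $O(1/\eps)$ iterations \citep{jaggi}. Its linearly convergent variants have rates that depend on the facial geometry of the feasible polytope \citep{lj}. \citet{cy} reach high accuracy quickly for a different objective, in which the commodities on a link are combined by an $\ell_q$-norm with $q > 1$.

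Approximation schemes for multicommodity flows do allow a relative error $\delta$ in the capacities. They take time $\tilde O(|E|^2/\delta^2)$ with plain shortest paths \citep{gk, karakostas}, and less on dense graphs with dynamic data structures \citep{madry}. The accelerated scheme of \citet{cgs} takes time $k|E|^{1+o(1)}/\delta$ for $k$ commodities. However, guarantees of this type compare two networks: the flow respects the capacities $\fbar$ and costs no more than the optimum for $(1-\delta)\fbar$. Such a flow need not be an accurate equilibrium of any network in between. For example, take three parallel routes with times 0.5, 1 and 1.5, each of capacity 2000, and demand 3000. The flows $(2000,\, 1000(1-\delta),\, 1000\delta)$ meet this guarantee for $\delta \le 1/2$. Yet they use the third route while the second has room, and their duality gap is at least $500\delta$ for all capacities in the range. We want a gap that is exponentially smaller than $\delta$.

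The closest result that we know concerns fair cuts \citep{fair}. These are exact minimum cuts for slightly changed capacities, and they can be found in nearly linear time for one commodity in an undirected graph. Our restarts can be viewed as an algorithmic form of the principle of \citet{br} and \citet{ekeland}. They also resemble the recursive regularization that \citet{az} uses to make gradients small in the Euclidean norm.

We obtain the following \textbf{main results}.
\begin{itemize}
    \item The duality gap can be halved while every capacity moves by a fraction $O(\eta)$. The cost of doing so is polynomial in $1/\eta$ and only polylogarithmic in the current gap.
    \item In both models, a gap $\eps$ for capacities within $\delta$ of the given ones is reached after $\tilde O(|E|/\delta^2)$ runs of Dijkstra's algorithm, with $O(|E|)$ working memory (Theorem~\ref{thm:link}).
    \item In the stable dynamics model the same is achieved in time $\tilde O(|O|\,|E|^{1+o(1)}/\delta)$ (Theorem~\ref{thm:acc}). This is the time in which \citet{cgs} obtain a low-accuracy solution. For a fixed number of origins and a fixed $\delta$ it is almost linear in the size of the network.
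\end{itemize}

Section~\ref{sec:problem} defines the solutions that we look for and explains what they certify. Section~\ref{sec:methods} presents the two methods and their complexity, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\section{Problem statement}\label{sec:problem}

The network is a directed graph with nodes $V$ and links $E$, without isolated nodes. Each origin-destination pair $w \in OD$ consists of two distinct nodes. It has a demand $d_w$ and a nonempty set $P_w$ of simple paths. The set of origins is $O$, so $|O| \le |E|$. Let $\F$ be the set of link flows $f_e = \sum_{p \ni e} x_p$ induced by path flows $x \ge 0$ with $\sum_{p \in P_w} x_p = d_w$ for all $w$. For link times $t$ put
\[
    T_p(t) = \sum_{e \in p} t_e, \qquad T_w(t) = \min_{p \in P_w} T_p(t), \qquad \Phi(t) = -\sum_{w \in OD} d_w T_w(t).
\]
The total time that drivers lose by not taking shortest routes is
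\begin{equation}\label{eq:B}
    B(f, t) = \ip{t}{f} + \Phi(t) = \max_{f' \in \F} \ip{t}{f - f'} = \sum_{w} \sum_{p \in P_w} x_p \bigl(T_p(t) - T_w(t)\bigr).
\end{equation}
For capacities $c$, each model has a primal objective $\Psi_c(f)$ on $\F$ and a dual objective $Q_c(t)$ on $\{t \ge \tbar\}$; see \citet{kg}. The duality gap $\Delta_c(f, t) = \Psi_c(f) + Q_c(t)$ is nonnegative, and it is zero exactly at equilibria.

\textbf{Beckmann model.} Here $\Psi_c(f) = \sum_e \int_0^{f_e} \tau_e(z; c_e)\,dz$ and $Q_c(t) = \Phi(t) + \sup_{f \ge 0}\{\ip{t}{f} - \Psi_c(f)\}$. Hence
\begin{equation}\label{eq:gapB}
    \Delta_c(f, t) = B(f, t) \quad \text{if } t = \tau(f; c).
\end{equation}

\textbf{Stable dynamics model.} Here $\Psi_c(f) = \ip{\tbar}{f}$ if $f \le c$, and $\Psi_c(f) = +\infty$ otherwise. The dual objective is $Q_c(t) = \Phi(t) + \ip{t - \tbar}{c}$. Hence
\begin{equation}\label{eq:gapSD}
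    \Delta_c(f, t) = B(f, t) + \ip{t - \tbar}{c - f} \quad \text{if } f \le c.
\end{equation}

\textbf{Equilibria of nearby networks.} Let $0 < \delta \le 1/2$ and $0 < \eps \le 1$. We call $(f, t, c)$ a \emph{$(\delta, \eps)$-equilibrium} if
\[
    f \in \F, \qquad t \ge \tbar, \qquad (1 - \delta)\fbar \le c \le \fbar, \qquad \Delta_c(f, t) \le \eps.
\]
In the stable dynamics model we assume, as \citet{kg} do, that the demand can be routed with spare capacity:
\begin{equation}\label{eq:slater}
    \text{there is } g \in \F \text{ with } g \le (1 - \delta)\fbar.
\end{equation}
If the network is only known to be feasible, the results can be applied to $\fbar/(1-\delta)$. The capacities then move up instead of down.

We use the weighted norm $\norm{t} = \sum_e \fbar_e |t_e|$. The next lemma shows what a very small gap certifies.

\begin{lemma}\label{lem:meaning}
Let $(f, t, c)$ be a $(\delta, \eps)$-equilibrium.
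\begin{itemize}
    \item[(a)] For any path flows that induce $f$, the routes with $T_p(t) > T_w(t) + \sqrt{\eps}$ carry at most $\sqrt{\eps}$ in total.
    \item[(b)] In the stable dynamics model $f \le \fbar$, and every link with $t_e > \tbar_e + \sqrt{\eps}$ has $f_e \ge (1-\delta)\fbar_e - \sqrt{\eps}$.
    \item[(c)] In the stable dynamics model there are capacities $c'$ with $|c' - c| \le \delta\fbar$, and exact equilibrium times $t^*$ for $c'$, such that $\norm{t - t^*} \le \eps/\delta$.
\end{itemize}
\end{lemma}

In our methods $\eps$ can be made smaller than any fixed power of the data at polylogarithmic cost. So these statements are informative even for the smallest demand and the smallest link.

\textbf{Conventions.} Units are chosen so that $\tbar_e \ge 1$, $\fbar_e \ge 1$, and the $d_w$ are positive integers. Put
\[
    U = \Bigl\lceil \max\Bigl\{|V|,\, |E|,\, \sum_w d_w,\, \max_e \tbar_e,\, \max_e \fbar_e,\, 1/\delta,\, 1/\eps\Bigr\} \Bigr\rceil, \qquad \Lambda = \log_2 U \ge 1.
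\]
Note that $f_e \le U$ for $f \in \F$. The notation $\tilde O$ hides powers of $\Lambda$. In the Beckmann model $\rho > 0$ and $0 < \mu \le 1$ are fixed, and constants may depend on them. Arithmetic operations on reals, rounding, $\exp$ and $\ln$ have unit cost.

\section{Numerical methods}\label{sec:methods}

Both methods run in $O(\Lambda)$ stages. A stage halves the gap and moves each capacity by a fraction of order $\eta \approx \delta/\Lambda$.

The reason why a stage is cheap is the same in both. During a stage, the time on a link is allowed to react only after its flow has moved by a fraction of order $\eta$. If the current gap is $\beta$, this limits the total change of the times, weighted by the flows, to $O(\beta/\eta)$. So it suffices to find this change with a relative error of order $\eta$, however small $\beta$ is.

\subsection{Incremental loading with a dead zone}

We treat both models through delays of the form
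\begin{equation}\label{eq:q}
    q_e(f, c) = \rho_e \left(\frac{f_e + \omega}{c_e}\right)^r, \qquad \rho_e > 0, \quad r \ge 1, \quad 0 < \omega \le 1.
\end{equation}
Suppose that a stage starts from flows $f^0$ and capacities $c$, and let $q^0 = q(f^0, c)$. For $\eta > 0$ and an integer $n \ge 1$, the \emph{stage cost} of a link is
\begin{equation}\label{eq:stagecost}
    \ttau_e(z) = \tbar_e + q^0_e \exp\bigl(r\,\kappa(s_e(z))\bigr), \qquad
    s_e(z) = \ln\frac{z + \omega}{f^0_e + \omega}, \qquad
    \kappa(s) = s \min\left\{1, |s/\eta|^{n-1}\right\}.
\end{equation}
With $\kappa(s) = s$ this would be the free flow time plus the delay \eqref{eq:q}. Our $\kappa$ makes the cost almost constant for $|s| \le \eta/2$, and we call this range the dead zone. Since $|\kappa(s) - s| \le \eta$, the effect of the dead zone can be absorbed into the capacity at the end of the stage.

Algorithm~\ref{alg:link} performs one stage. A pass of its outer loop, which we call a \emph{round}, is a Frank--Wolfe step of fixed length $\theta$. The new flow is loaded in small portions, one shortest-path tree at a time, as in \citet{gk} and \citet{karakostas}. Each vector $y$ costs one run of Dijkstra's algorithm and one pass over the tree \citep[Algorithm~1]{kg}.

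\begin{algorithm}[!h]
\caption{One stage of incremental loading}\label{alg:link}
\begin{algorithmic}[1]
\REQUIRE flows $f^0 \in \F$, capacities $c$, gap bound $\beta$, step $\theta$
\STATE $f \coloneqq f^0$; define $\ttau$ by \eqref{eq:stagecost}
\WHILE{$B(f, \ttau(f)) > \beta/2$}
    \STATE $f \coloneqq (1 - \theta) f$
    \FOR{$o \in O$}
        \STATE $\gamma \coloneqq \theta$ \COMMENT{share of the demand of $o$ that is still to be loaded}
        \WHILE{$\gamma > 0$}
            \STATE $y \coloneqq$ link flows of all demands of $o$ on a shortest-path tree for the times $\ttau(f)$
            \STATE $\alpha \coloneqq \min\bigl\{\gamma,\ \min_{e :\, y_e > 0} \theta (f_e + \omega)/y_e\bigr\}$
            \STATE $f \coloneqq f + \alpha y$, \ $\gamma \coloneqq \gamma - \alpha$
        \ENDWHILE
    \ENDFOR
\ENDWHILE
\RETURN $f' \coloneqq f$ and $c'_e \coloneqq c_e \exp\bigl(s_e(f_e) - \kappa(s_e(f_e))\bigr)$
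\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:link}
Let $0 < \eta \le 1/r$ and $\theta = \eta^2/(600 n)$. Suppose that $B(f^0, \tbar + q^0) \le \beta$ and $2^{1-n} \max_e q^0_e \le \beta/(4U^2)$. Then Algorithm~\ref{alg:link} stops after at most $6/\theta$ rounds. Its output satisfies $f' \in \F$ and, with $q' = q(f', c')$,
\[
    B(f', \tbar + q') \le \frac{\beta}{2}, \qquad \max_e \left|\ln\frac{c'_e}{c_e}\right| \le \eta, \qquad \max_e |q'_e - q^0_e| \le \frac{6\beta}{\eta\omega}.
\]
\end{lemma}

The full method starts from $c = (1 - \delta/2)\fbar$, with the following choices.
\begin{itemize}
    \item For the Beckmann model take $r = 1/\mu$, $\rho_e = \rho\,\tbar_e$ and $\omega = \eps/\bigl(2(1 + \rho r)(4U)^{r+2}\bigr)$. Start from any $f \in \F$.
    \item For the stable dynamics model take $r = K\Lambda/\delta$ with a large absolute constant $K$, $\rho_e = 1$ and $\omega = \delta/8$. Start from $f = g$.
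\end{itemize}
With $q = q(f, c)$ at the starting point, set
\begin{gather*}
    \beta_0 = \ip{\tbar + q}{f}, \qquad J = \lceil \log_2(2\beta_0/\eps) \rceil, \qquad \eta = \min\{1/r,\ \delta/(8J)\}, \\
    \bar q = \max_e q_e + 12\beta_0/(\eta\omega), \qquad n = \lceil \log_2(16 U^2 \bar q/\eps) \rceil, \qquad \theta = \eta^2/(600n).
\end{gather*}
Run $J$ stages with $\beta = 2^{-j}\beta_0$ for $j = 0, \dots, J-1$, each from the output of the previous one. Let $(f, c)$ be the last output. For the Beckmann model return $(f, \tau(f; c), c)$. For the stable dynamics model return $\bigl(f,\ \tbar + q(f, c),\ \max\{f, (1-\delta)\fbar\}\bigr)$, where the maximum is taken link by link.

\begin{theorem}\label{thm:link}
In the Beckmann model, and in the stable dynamics model with a given $g$ as in \eqref{eq:slater}, this method returns a $(\delta, \eps)$-equilibrium after
\[
    O\left(\frac{|E|\,\Lambda^4}{\delta^2}\right)
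\]
runs of Dijkstra's algorithm. It performs $O(|E|)$ further operations per run and stores $O(|E|)$ numbers besides the input.
\end{theorem}

If the demand can be routed within $(1 - 2\delta)\fbar$, then a suitable $g$ can be computed in time $\tilde O(|E|^2/\delta^2)$ by the concurrent flow scheme of \citet{karakostas}. The next method only needs $g$ to exist.

\subsection{Restarts with reconstruction of capacities}\label{subsec:restart}

In the rest of this section we consider the stable dynamics model and keep a separate flow for each origin. Let $Y_o$ be the set of single-commodity flows $y^o$ that deliver the demands of the origin $o$ and satisfy $0 \le y^o_e \le \lceil 2\fbar_e \rceil$. Cycles are allowed. Put
\[
    Y = \prod_{o \in O} Y_o, \qquad f(y) = \sum_{o \in O} y^o, \qquad Y' = \{u \in Y : f(u) \le 2\fbar\}.
\]
By \eqref{eq:slater}, $Y'$ is not empty. For $y \in Y$ with $f(y) \le c \le 2\fbar$ and for $t \ge \tbar$, we measure progress by the restricted gap
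\[
    \Gamma(y, t, c) = \max_{u \in Y'} \ip{t}{f(y) - f(u)} + \ip{t - \tbar}{c - f(y)}.
\]
Both of its terms are nonnegative. The parameters are now
\[
    J = \lceil \log_2(U^4/\eps) \rceil, \qquad \eta = \delta/(4J), \qquad \zeta = U^{-4}/28.
\]

A stage that starts from $(t, c)$ has two multipliers for each link. They are indexed by $i = (e, \pm)$ and represent an increase and a decrease of $t_e$. Define
\[
    \ell_{e,\pm}(y) = \pm\bigl(f_e(y) - c_e\bigr) - \eta\fbar_e, \qquad
    \Lag(y, \lambda) = \ip{t}{f(y)} + \sum_i \lambda_i \ell_i(y).
\]
The multipliers range over the box $\mathcal{B} = \{0 \le \lambda \le \bar\lambda\}$, where $\bar\lambda_{e,+} = 2(\norm{t} + 1)/\eta$ and $\bar\lambda_{e,-} = t_e - \tbar_e$. We write $\norm{\lambda} = \sum_e \fbar_e(\lambda_{e,+} + \lambda_{e,-})$. The terms $-\eta\fbar_e$ charge $\eta\norm{\lambda}$ for changing the times, so they play the role of the dead zone.

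The stage finds $\hat y \in Y$ and $\hat\lambda \in \mathcal{B}$ such that
\begin{equation}\label{eq:saddle}
    \Lag(\hat y, \lambda) - \Lag(u, \hat\lambda) \le \frac{\eta}{8}\norm{\lambda} + 7U^2\zeta \qquad \text{for all } u \in Y',\ \lambda \in \mathcal{B}.
\end{equation}
It then reconstructs the times and the capacities as
\begin{equation}\label{eq:reconstruct}
    \hat t_e = t_e + \hat\lambda_{e,+} - \hat\lambda_{e,-}, \qquad \hat c_e = \max\bigl\{f_e(\hat y),\ c_e - 2\eta\fbar_e\bigr\}.
\end{equation}

\begin{lemma}\label{lem:restart}
Let $t \ge \tbar$, $c \le \fbar$ and $\beta \ge U^{-2}$. Suppose that some $y \in Y$ has $f(y) \le c$ and $\Gamma(y, t, c) \le \beta$. Then \eqref{eq:saddle} and \eqref{eq:reconstruct} imply $\hat t \ge \tbar$, $f(\hat y) \le \hat c$ and
\[
    \Gamma(\hat y, \hat t, \hat c) \le \beta/2, \qquad |\hat c - c| \le 2\eta\fbar, \qquad \norm{\hat t - t} \le 2\beta/\eta.
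\]
\end{lemma}

\subsection{Accelerated primal-dual method}

It remains to achieve \eqref{eq:saddle}. This is a block problem with packing and covering constraints; see \citet{kolmogorov} for multiplicative weights methods for such problems. To get the rate $1/\eta$, we weight an entropy of the flows by the multipliers. This idea is due to \citet{sherman} and was developed by \citet{bsw} and \citet{cgs}. We combine it with an extrapolation step in the manner of \citet{cp}.

The analysis needs all iterates to overload the links by at most a logarithmic factor. We enforce this by routing the origins one after another under a small exponential penalty, as in online routing \citep{aspnes}.

Let $\Lambda_0 = \ln(1 + 2U^2)$ and
\[
    \varphi(z) = \frac{1}{\Lambda_0}\int_0^z \ln(1 + Uv)\,dv, \qquad
    \phi_e(y) = \sum_{o \in O} \varphi(y^o_e), \qquad
    \psi(z) = \zeta \sum_{e \in E} \exp\left(\frac{z_e}{8\fbar_e}\right).
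\]
Let $D_e(y, y') = \phi_e(y) - \phi_e(y') - \ip{\nabla\phi_e(y')}{y - y'}$ and $H_i = \ell_i + \phi_e$. Whenever $i$ and $e$ occur together, $e$ is the link of $i$. Multipliers with $\bar\lambda_i = 0$ are fixed at zero and left out of the algorithm. Set $C = 64 W \Lambda_0$, where $W \ge 2$ is $\Lambda$ times a large absolute constant.

The flow update at iteration $k$ uses the function
\begin{equation}\label{eq:G}
    G^k(y) = \Lag(y, \lambda^{k+1}) + \sum_i \left[(\lambda_i^{k+1} - \lambda_i^k) H_i(y) + \lambda_i^k D_e(y, y^k)\right].
\end{equation}
It equals $\sum_i \lambda_i^{k+1}\phi_e(y)$ plus an affine function. So $G^k(y) = \sum_o G^k_o(y^o)$, where each $G^k_o$ is convex and separable over the links.

\begin{algorithm}[!h]
\caption{One stage of the accelerated primal-dual method}\label{alg:acc}
\begin{algorithmic}[1]
\REQUIRE times $t$, capacities $c$, number of iterations $N$
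\STATE $y^{-1} = y^0 \coloneqq 0$, \ $\lambda_i^0 \coloneqq \min\{\zeta, \bar\lambda_i\}$
\FOR{$k = 0, \dots, N-1$}
    \STATE $a_e^k \coloneqq \phi_e(y^k) - \phi_e(y^{k-1})$
    \STATE $\lambda_i^{k+1} \coloneqq \min\Bigl\{\bar\lambda_i,\ \lambda_i^k \exp\bigl((\ell_i(y^k) - a_e^k)/(C\fbar_e)\bigr)\Bigr\}$
    \STATE $z \coloneqq 0$ \COMMENT{link flows of the origins routed so far}
    \FOR{$o \in O$}
        \STATE Let $A(v) = G_o^k(v) + \psi(z + v)$. Find $v \in Y_o$ with $\max_{v' \in Y_o} \ip{\nabla A(v)}{v - v'} \le \zeta$
        \STATE $(y^{k+1})^o \coloneqq v$, \ $z \coloneqq z + v$
    \ENDFOR
\ENDFOR
\RETURN $\hat y \coloneqq \frac{1}{N}\sum_{k=1}^N y^k$ and $\hat\lambda \coloneqq \frac{1}{N}\sum_{k=1}^N \lambda^k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:acc}
Let $0 \le c \le \fbar$, $t \ge \tbar$ and $\norm{t} \le 5U^3/\eta$. Then all iterates of Algorithm~\ref{alg:acc} satisfy $f(y^k) \le W\fbar$, and \eqref{eq:saddle} holds after $N = O(\Lambda^3/\eta)$ iterations.
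\end{lemma}

\begin{lemma}\label{lem:oracle}
Under the same assumptions, each vector $v$ in Algorithm~\ref{alg:acc} can be found by solving $O(\Lambda)$ linear minimum-cost flow problems. These have one commodity, $O(|E|\Lambda)$ arcs, and integer data bounded by $U^{O(1)}$.
\end{lemma}

The full method starts from $t = \tbar$ and $c = (1 - \delta/2)\fbar$. It runs $J$ stages, each consisting of Algorithm~\ref{alg:acc} and the update \eqref{eq:reconstruct}. At the end it removes the cycles from the flow of each origin.

\begin{theorem}\label{thm:acc}
In the stable dynamics model under condition \eqref{eq:slater}, this method returns a $(\delta, \eps)$-equilibrium after $O(\Lambda^5/\delta)$ iterations in total. It is deterministic and runs in time
\[
    \frac{|O|\,|E|^{1+o(1)}\,\Lambda^{O(1)}}{\delta}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Solving a prescribed network to high accuracy is as hard as linear programming. We have shown that, for a fixed $\delta$, some network with capacities within $\delta$ of it can be found and solved in almost linear time per origin. The same guarantee is available from shortest-path computations alone, in both models. In the stable dynamics model the resulting flows also respect the original capacities.

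The results have limits. The capacities are chosen by the method and depend on $\eps$. We make no claim that the times are close to those of the original network, and the two-route example shows that they need not be. We have not optimized the constants or the powers of $\Lambda$, and we report no experiments. We have not proved the rate $1/\delta$ for the Beckmann model, where the flows have no known scale that could take the place of $\fbar$ in Algorithm~\ref{alg:acc}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:meaning}}

In both models $B(f, t) \le \Delta_c(f, t) \le \eps$, so (a) follows from the last expression in \eqref{eq:B}. In the stable dynamics model a finite gap forces $f \le c$. Then \eqref{eq:gapSD} gives $(t_e - \tbar_e)(c_e - f_e) \le \eps$ for every link, which proves (b).

For (c), note that $Q_c \ge -\Psi_c(f)$. So $Q_c(t') + \delta\norm{t' - t}$ attains its minimum over $t' \ge \tbar$ at some $t^*$, and
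\[
    \delta\norm{t^* - t} \le Q_c(t) - Q_c(t^*) \le Q_c(t) + \Psi_c(f) \le \eps.
\]
By the optimality condition there is a vector $v$ with $|v| \le \delta\fbar$ such that $t^*$ minimizes $Q_c(t') + \ip{v}{t' - \tbar} = Q_{c+v}(t')$ over $t' \ge \tbar$. Put $c' = c + v$. Linear programming duality gives $f^* \in \F$ with $\Delta_{c'}(f^*, t^*) = 0$. \qed

\subsection{Proofs for incremental loading}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:link}}]
Put
\[
    t^0 = \tbar + q^0 = \ttau(f^0), \qquad \pi_e(z) = \ttau_e(z) - t^0_e, \qquad a = \frac{\beta}{4U^2}, \qquad L = \frac{3n}{\eta}.
\]
Then $L\theta = \eta/200$ and $\eta \le 1$. Each $\pi_e$ is continuous, increasing and piecewise smooth, and it has the sign of $z - f^0_e$. We write $f + \omega$ for the vector with entries $f_e + \omega$.

\emph{Step 1: two properties of the stage cost.} We claim that
\begin{equation}\label{eq:props}
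    |\pi_e(z)| \le a \ \text{ if } |s_e(z)| \le \eta/2, \qquad\quad (z + \omega)\,\pi_e'(z) \le L\bigl(|\pi_e(z)| + a\bigr) \ \text{ for almost all } z \ge 0.
\end{equation}
Write $s = s_e(z)$ and $\kappa = \kappa(s)$. Then $\pi_e = q^0_e(\exp(r\kappa) - 1)$ and
\[
    (z + \omega)\,\pi_e' = \frac{d\pi_e}{ds} = r q^0_e \exp(r\kappa)\,\kappa'.
\]
If $|s| \le \eta/2$, then $|r\kappa| \le 2^{-n}$ and $\kappa' \le n2^{1-n}$. Hence $|\pi_e| \le 2^{1-n}q^0_e \le a$ and $d\pi_e/ds \le 2na/\eta$.

If $|s| > \eta/2$, we use the bounds $\kappa' \le n$ and $\kappa'/|\kappa| \le n/|s|$, and the inequality $\exp(v) \le |\exp(v) - 1|\,(1 + 1/|v|)$ for $v \ne 0$. They give
\[
    \frac{d\pi_e}{ds} \le |\pi_e|\,\kappa'\left(r + \frac{1}{|\kappa|}\right) \le |\pi_e|\left(\frac{n}{\eta} + \frac{2n}{\eta}\right) = L|\pi_e|.
\]

\emph{Step 2: the times move little.} For $f \in \F$ let
\[
    b(f) = B(f, \ttau(f)), \qquad S(f) = \sum_e (f_e + \omega)\bigl(|\pi_e(f_e)| + a\bigr).
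\]
By \eqref{eq:B},
\[
    \sum_e |\pi_e(f_e)|\,|f_e - f^0_e| = \ip{\ttau(f)}{f - f^0} + \ip{t^0}{f^0 - f} \le b(f) + \beta.
\]
If $s = s_e(f_e)$ satisfies $|s| > \eta/2$, then $|f_e - f^0_e| = (f_e + \omega)\,|1 - \exp(-s)| \ge (f_e + \omega)\,\eta/3$. On the other links $|\pi_e(f_e)| \le a$. Since $\sum_e (f_e + \omega) \le 2U^2$, we obtain
\begin{equation}\label{eq:S}
    S(f) \le \frac{3}{\eta}\bigl(b(f) + \beta\bigr) + 4U^2 a \le \frac{3b(f) + 4\beta}{\eta}.
\end{equation}

\emph{Step 3: one round.} Define
\[
    F(f) = \sum_e \int_{f^0_e}^{f_e} \ttau_e(z)\,dz, \qquad
    R(f) = \sum_e \int_{f^0_e}^{f_e} (z + \omega)\,\ttau_e'(z)\,dz,
\]
\[
    \mathcal{V}(f) = F(f) - \theta\ip{\ttau(f)}{f} - \theta R(f).
\]
Consider a round that goes from $f \in \F$ through $f^- = (1 - \theta)f$ to $f^+$. The round is finite, because every portion other than the last one of an origin adds at least $\theta\omega$ to some link. It loads the share $\theta$ of every demand, so $f^+ \in \F$.

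Suppose that a portion $\alpha y$ is added to the current flows $z$. Since $\alpha y \le \theta(z + \omega)$ and $\ttau$ is increasing,
\begin{align*}
    F(z + \alpha y) - F(z) &\le \ip{\ttau(z)}{\alpha y} + \theta\ip{z + \omega}{\ttau(z + \alpha y) - \ttau(z)} \\
    &\le \ip{\ttau(z)}{\alpha y} + \theta\bigl[R(z + \alpha y) - R(z)\bigr].
\end{align*}
The portion uses shortest paths for the times $\ttau(z) \le \ttau(f^+)$. So the terms $\ip{\ttau(z)}{\alpha y}$ of the round add up to at most $\theta\sum_w d_w T_w(\ttau(f^+))$. This gives
\[
    F(f^+) - F(f^-) \le \theta\bigl[\ip{\ttau(f^+)}{f^+} - b(f^+)\bigr] + \theta\bigl[R(f^+) - R(f^-)\bigr].
\]
Let $Z = \ip{f + \omega}{\ttau(f) - \ttau(f^-)}$. Then $R(f) - R(f^-) \le Z$ and
\[
    F(f^-) - F(f) \le -\theta\ip{\ttau(f^-)}{f} \le -\theta\ip{\ttau(f)}{f} + \theta Z.
\]
Adding these inequalities, we get $\mathcal{V}(f^+) - \mathcal{V}(f) \le -\theta b(f^+) + 2\theta Z$.

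Passing from $f$ to $f^-$ lowers each $s_e$ by at most $-\ln(1 - \theta) \le 2\theta$. By \eqref{eq:props} and Gr\"onwall's inequality,
\[
    \pi_e(f_e) - \pi_e(f^-_e) \le \bigl(\exp(2L\theta) - 1\bigr)\bigl(|\pi_e(f_e)| + a\bigr) \le \frac{\eta}{50}\bigl(|\pi_e(f_e)| + a\bigr).
\]
So $Z \le \eta S(f)/50$. The round is executed only if $b(f) > \beta/2$, and then \eqref{eq:S} gives $S(f) \le 11 b(f)/\eta$. Hence $Z \le b(f)/4$ and
\begin{equation}\label{eq:descent}
    \mathcal{V}(f^+) - \mathcal{V}(f) \le -\theta b(f^+) + \frac{\theta}{2}b(f).
\end{equation}

\emph{Step 4: the number of rounds.} The function $\mathcal{V}$ is separable, and almost everywhere
\[
    \frac{\partial\mathcal{V}}{\partial f_e} = (1 - \theta)t^0_e + \Bigl[(1 - \theta)\pi_e(f_e) - \theta(2f_e + \omega)\,\pi_e'(f_e)\Bigr].
\]
By \eqref{eq:props}, $0 \le \theta(2f_e + \omega)\pi_e' \le (|\pi_e| + a)/2$. So the bracket is at least $-a$ for $f_e > f^0_e$, and at most $0$ for $f_e < f^0_e$. Integrating, we find for every $f \in \F$ that
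\[
    \mathcal{V}(f) - \mathcal{V}(f^0) \ge (1 - \theta)\ip{t^0}{f - f^0} - aU^2 \ge -\frac{5}{4}\beta.
\]
Suppose that $N$ rounds are executed. We have $b(f^0) \le \beta$, and the first $N - 1$ rounds end with $b > \beta/2$. Summing \eqref{eq:descent} gives
\[
    -\frac{5}{4}\beta \le \frac{\theta\beta}{2} - (N - 1)\frac{\theta\beta}{4}.
\]
Thus $N \le 3 + 5/\theta \le 6/\theta$.

\emph{Step 5: the output.} The definition of $c'$ gives $\tbar + q(f', c') = \ttau(f')$. So the first claimed bound is the stopping condition. The second follows from $|s - \kappa(s)| \le \eta$. The third follows from \eqref{eq:S}, because $\omega|q'_e - q^0_e| = \omega|\pi_e(f'_e)| \le S(f') \le 6\beta/\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:link}}]
In every stage $\beta > \eps/2$, so $2^{1-n}\bar q \le \eps/(8U^2) \le \beta/(4U^2)$. The bounds $6\beta/(\eta\omega)$ of all stages add up to at most $12\beta_0/(\eta\omega)$. By induction, the delays at the start and the end of every stage are at most $\bar q$, and Lemma~\ref{lem:link} applies to every stage.

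Let $(f, c)$ be the last output, and put $q = q(f, c)$ and $t = \tbar + q$. Since $J\eta \le \delta/8$ and the initial capacities are $(1 - \delta/2)\fbar$, we have
\begin{equation}\label{eq:final}
    B(f, t) \le \eps/2, \qquad \max_e q_e \le \bar q, \qquad (1 - 5\delta/8)\fbar \le c \le (1 - \delta/4)\fbar.
\end{equation}

\emph{Beckmann model.} We have $c_e \ge 1/2$ and $f_e + \omega \le 2U$. The mean value theorem gives
\[
    0 \le t_e - \tau_e(f_e; c_e) \le \rho r(4U)^r\omega \le \frac{\eps}{2U^2}.
\]
By \eqref{eq:B}, $B(f, \cdot)$ is $U$-Lipschitz in the $\ell_1$-norm. So $B(f, \tau(f; c)) \le \eps$, and \eqref{eq:gapB} shows that the output is a $(\delta, \eps)$-equilibrium.

\emph{Stable dynamics model.} The initial delays are at most $1$, so $\beta_0 \le 2U^3$. It follows that $\bar q \le K U^{O(1)}$, with an exponent that does not depend on $K$. On the other hand, $\exp(r\delta/4) \ge U^{K/4}$. For a large absolute constant $K$ we therefore have
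\[
    \exp(r\delta/4) > \max\{\bar q,\ 2U^3\}.
\]
If $f_e > \fbar_e$, then \eqref{eq:final} gives $q_e \ge (1 - \delta/4)^{-r} > \bar q$, which is impossible. So the returned capacities $\hat c = \max\{f, (1 - \delta)\fbar\}$ lie between $(1 - \delta)\fbar$ and $\fbar$.

If $\hat c_e > f_e$, then $f_e + \omega \le (1 - 7\delta/8)\fbar_e$, and
\[
    q_e \le \left(\frac{1 - 7\delta/8}{1 - 5\delta/8}\right)^r \le (1 - \delta/4)^r \le \frac{1}{2U^3}.
\]
Hence $\ip{q}{\hat c - f} \le 1/(2U) \le \eps/2$. By \eqref{eq:gapSD}, $\Delta_{\hat c}(f, t) \le \eps$.

\emph{Complexity.} In both models $\beta_0$, $1/\omega$ and $\bar q$ are at most $U^{O(1)}$. So $J$ and $n$ are $O(\Lambda)$, $1/\eta = O(\Lambda/\delta)$ and $1/\theta = O(\Lambda^3/\delta^2)$. The total number of rounds is $N \le 6J/\theta = O(\Lambda^4/\delta^2)$. The stopping tests and the last portions of the origins take $O(|O|(N + J))$ runs of Dijkstra's algorithm.

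Every other portion multiplies some $f_e + \omega$ by $1 + \theta$. The sum $\sum_e \ln(f_e + \omega)$ stays in an interval of length $|E|\ln(1 + U/\omega) = O(|E|\Lambda)$. It decreases only at the start of a round, and then by at most $2\theta|E|$. So there are $O(|E|(N + \Lambda/\theta))$ such portions. Since $|O| \le |E|$, the bound follows. Only a constant number of vectors indexed by links or nodes is stored.
\end{proof}

\subsection{Proofs for the accelerated method}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:restart}}]
Write $f = f(y)$ and $\hat f = f(\hat y)$. The inequalities $\hat t \ge \tbar$ and $\hat f \le \hat c$ follow from the definitions. Note that $7U^2\zeta = U^{-2}/4 \le \min\{1, \beta/4\}$.

Since $f \le c$ and $\hat\lambda_{e,-} \le t_e - \tbar_e$,
\[
    \Lag(y, \hat\lambda) \le \ip{t}{f} + \ip{t - \tbar}{c - f} - \eta\norm{\hat\lambda}.
\]
So \eqref{eq:saddle} with $u = y$ gives, for all $\lambda \in \mathcal{B}$,
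\begin{equation}\label{eq:local}
    \sum_i \lambda_i\ell_i(\hat y) - \frac{\eta}{8}\norm{\lambda} + \eta\norm{\hat\lambda} \le \ip{t}{f - \hat f} + \ip{t - \tbar}{c - f} + 7U^2\zeta.
\end{equation}
The right side is at most $\ip{t}{c} + 1 \le \norm{t} + 1$. Suppose that $\hat f_e > c_e + 2\eta\fbar_e$ for some $e$. Take $\lambda_{e,+} = \bar\lambda_{e,+}$ and all other entries zero. The left side then exceeds $\eta\bar\lambda_{e,+}/2 = \norm{t} + 1$, a contradiction.

Hence $|\hat c - c| \le 2\eta\fbar$ and $\hat y \in Y'$. The right side of \eqref{eq:local} is therefore at most $\Gamma(y, t, c) + \beta/4 \le 2\beta$. Taking $\lambda = 0$ gives $\norm{\hat t - t} \le \norm{\hat\lambda} \le 2\beta/\eta$.

It remains to bound the new gap. Let $E_0 = \{e : \hat f_e < \hat c_e\}$. On these links $\hat c_e = c_e - 2\eta\fbar_e$, so
\[
    -\ell_{e,+}(\hat y) \ge \ell_{e,-}(\hat y) = \hat c_e - \hat f_e + \eta\fbar_e.
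\]
Choose $\lambda$ equal to $\hat\lambda$ outside $E_0$. On $E_0$ put $\lambda_{e,+} = 0$ and $\lambda_{e,-} = t_e - \tbar_e$. There the numbers $\hat\lambda_{e,+}$ and $\lambda_{e,-} - \hat\lambda_{e,-}$ are nonnegative and add up to $\hat t_e - \tbar_e$. With $m = \sum_{e \in E_0}\fbar_e(\hat t_e - \tbar_e) \ge 0$, this gives
\[
    \Lag(\hat y, \lambda) - \Lag(\hat y, \hat\lambda) \ge \ip{\hat t - \tbar}{\hat c - \hat f} + \eta m, \qquad \norm{\lambda} \le \norm{\hat\lambda} + m.
\]
Also $\Lag(\hat y, \hat\lambda) - \Lag(u, \hat\lambda) = \ip{\hat t}{\hat f - f(u)}$. Substituting into \eqref{eq:saddle} and maximizing over $u \in Y'$, we obtain
\[
    \Gamma(\hat y, \hat t, \hat c) + \eta m \le \frac{\eta}{8}\bigl(\norm{\hat\lambda} + m\bigr) + \frac{\beta}{4} \le \frac{\beta}{2} + \frac{\eta m}{8}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:acc}}]
Fix $u \in Y'$ and $\lambda \in \mathcal{B}$.

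\emph{Step 1: the pass over the origins.} Consider iteration $k$. Let $z^o$ be the value of $z$ just before the origin $o$ is routed, let $v^o$ be its new flow, and let $z = f(y^{k+1})$. Let $\mathcal{D}_o \ge 0$ be the Bregman divergence of $G^k_o$ between $u^o$ and $v^o$. The condition on $v^o$ and the convexity of $\psi$ give
\[
    G^k_o(v^o) + \psi(z^o + v^o) + \mathcal{D}_o \le G^k_o(u^o) + \psi(z^o + u^o) + \zeta.
\]
We subtract $\psi(z^o)$ from both sides and sum over $o$. On the left the penalty terms add up to $\psi(z) - \psi(0)$. On the right we use that increments of a convex function of one variable grow with the base point. Since $z^o \le z$ and $f(u) \le 2\fbar$,
\[
    \sum_o \bigl[\psi(z^o + u^o) - \psi(z^o)\bigr] \le \psi(z + f(u)) - \psi(z) \le \bigl(\exp(1/4) - 1\bigr)\psi(z) \le \frac{\psi(z)}{2}.
\]
We have $\sum_o \mathcal{D}_o = \sum_i \lambda_i^{k+1}D_e(u, y^{k+1})$ and $\psi(0) + |O|\zeta \le U^2\zeta$. Therefore
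\begin{equation}\label{eq:sweep}
    G^k(y^{k+1}) + \sum_i \lambda_i^{k+1}D_e(u, y^{k+1}) + \frac{\psi(z)}{2} \le G^k(u) + U^2\zeta.
\end{equation}
All multipliers lie in $\mathcal{B}$, and $\varphi' \in [0, 1]$ on $[0, 2U]$. So $|G^k| \le U^{O(1)}$ on $Y$, with an exponent that does not depend on $W$. By \eqref{eq:sweep}, $\psi(z) \le U^{O(1)}$. This means that $f(y^{k+1}) \le W\fbar$, if the constant in $W$ is large enough.

\emph{Step 2: a bound on the cross terms.} Call a vector $y$ \emph{moderate} if its entries lie in $[0, 2U]$ and $f(y) \le W\fbar$. Then $u$ and all iterates are moderate. Fix $i = (e, \pm)$ and drop the indices $i$ and $e$. Write $|y - y'| = \sum_o |y^o_e - y'^o_e|$.

We have $\varphi''(v) = 1/(\Lambda_0(v + 1/U))$, and $\sum_o (y^o_e + 1/U) \le 2W\fbar$ for every moderate $y$. The Cauchy--Schwarz inequality, applied along the segment between moderate $y$ and $y'$, gives
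\[
    |y - y'|^2 \le 4W\Lambda_0\fbar\,D(y, y').
\]
Also $|y - y'| \le 2W\fbar$. With respect to this distance, $\phi$ is $1$-Lipschitz and $H$ is $2$-Lipschitz. Put
\[
    b^k(y) = H(y) - H(y^k) + a^k.
\]
For moderate $y$ we get $|b^k(y)| \le 2|y - y^k| + |y^k - y^{k-1}| \le 6W\fbar \le C\fbar$, and
\[
    b^k(y)^2 \le 8|y - y^k|^2 + 2|y^k - y^{k-1}|^2 \le C\fbar\left[\tfrac12 D(y, y^k) + \tfrac18 D(y^k, y^{k-1})\right].
\]
Let $\KL(\sigma, \sigma') = \sigma\ln(\sigma/\sigma') - \sigma + \sigma'$. For $\sigma \ge 0$, $\sigma' > 0$ and $|v| \le 1$, the Fenchel--Young inequality gives
\[
    (\sigma - \sigma')v \le \KL(\sigma, \sigma') + \sigma'\bigl(\exp(v) - 1 - v\bigr) \le \KL(\sigma, \sigma') + \sigma' v^2.
\]
Take $\sigma' = \lambda^k$ and $v = \pm b^k(y)/(C\fbar)$. For all $\sigma \ge 0$ and all moderate $y$ we obtain
\begin{equation}\label{eq:cross}
    \bigl|(\sigma - \lambda^k)\,b^k(y)\bigr| \le C\fbar\,\KL(\sigma, \lambda^k) + \lambda^k\left[\tfrac12 D(y, y^k) + \tfrac18 D(y^k, y^{k-1})\right].
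\end{equation}
In particular, the following quantity is nonnegative:
\[
    \mathcal{E}^k = C\fbar\,\KL(\lambda, \lambda^k) + \lambda^k\left[D(u, y^k) + \tfrac18 D(y^k, y^{k-1})\right] + (\lambda - \lambda^k)\,b^k(u).
\]

\emph{Step 3: one iteration.} By \eqref{eq:G} and \eqref{eq:sweep},
\[
    \Lag(y^{k+1}, \lambda) - \Lag(u, \lambda^{k+1}) \le U^2\zeta + \sum_i (I_i + I'_i),
\]
where, again without indices,
\begin{align*}
    I &= (\lambda - \lambda^{k+1})\,\ell(y^{k+1}) + (\lambda^{k+1} - \lambda^k)\bigl(H(u) - H(y^{k+1})\bigr), \\
    I' &= \lambda^k D(u, y^k) - \lambda^{k+1}D(u, y^{k+1}) - \lambda^k D(y^{k+1}, y^k).
\end{align*}
The definitions give $\ell(y^{k+1}) = \ell(y^k) - a^k + b^k(u) - b^{k+1}(u)$ and $H(u) - H(y^{k+1}) = b^k(u) - b^k(y^{k+1})$. Hence
\begin{align*}
    I = {}& (\lambda - \lambda^{k+1})\bigl(\ell(y^k) - a^k\bigr) - (\lambda^{k+1} - \lambda^k)\,b^k(y^{k+1}) \\
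    &+ (\lambda - \lambda^k)\,b^k(u) - (\lambda - \lambda^{k+1})\,b^{k+1}(u).
\end{align*}
The point $\lambda^{k+1}$ maximizes $\sigma(\ell(y^k) - a^k) - C\fbar\,\KL(\sigma, \lambda^k)$ over $\sigma \in [0, \bar\lambda]$. By its optimality condition, the first term of $I$ is at most
\[
    C\fbar\bigl[\KL(\lambda, \lambda^k) - \KL(\lambda, \lambda^{k+1}) - \KL(\lambda^{k+1}, \lambda^k)\bigr].
\]
We bound the second term by \eqref{eq:cross} with $\sigma = \lambda^{k+1}$ and $y = y^{k+1}$. Collecting terms,
\[
    I + I' \le \mathcal{E}^k - \mathcal{E}^{k+1} + \left(\tfrac18\lambda^{k+1} - \tfrac12\lambda^k\right)D(y^{k+1}, y^k).
\]
Since $\ell(y^k) - a^k \le 3W\fbar \le C\fbar$, we have $\lambda^{k+1} \le 3\lambda^k$. So the last term is not positive.

\emph{Step 4: averaging.} The function $\Lag$ is affine in each argument, and $\mathcal{E}_i^N \ge 0$. Summing over $k$ gives
\[
    \Lag(\hat y, \lambda) - \Lag(u, \hat\lambda) \le U^2\zeta + \frac{1}{N}\sum_i \mathcal{E}_i^0.
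\]
By \eqref{eq:cross}, $\mathcal{E}_i^0 \le 2C\fbar_e\,\KL(\lambda_i, \lambda_i^0) + 2\lambda_i^0 D_e(u, 0)$. Here $D_e(u, 0) = \phi_e(u) \le 2\fbar_e$, and
\[
    \KL(\lambda_i, \lambda_i^0) \le \lambda_i\ln(\bar\lambda_i/\lambda_i^0) + \zeta \le O(\Lambda)\,\lambda_i + \zeta.
\]
Since $\sum_i \fbar_e \le 2U^2$ and $2C + 4 \le 3C$, we get $\sum_i \mathcal{E}_i^0 \le O(C\Lambda)\norm{\lambda} + 6CU^2\zeta$. So \eqref{eq:saddle} holds when $N$ is a large enough multiple of $C\Lambda/\eta = O(\Lambda^3/\eta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:oracle}}]
We use piecewise linear interpolation, in the spirit of \citet{hs}. The function $A(v) = \sum_e A_e(v_e)$ is convex. By Lemma~\ref{lem:acc}, $z \le W\fbar$. So $|A_e'|$ and $A_e''$ are at most $U^{O(1)}$ on $[0, \lceil 2\fbar_e \rceil]$. Hence there is $M = U^{O(1)}$, $M \ge 1$, such that
\[
    A(v + \alpha(v' - v)) \le A(v) - \alpha\ip{\nabla A(v)}{v - v'} + \alpha^2 M \qquad \text{for } v, v' \in Y_o,\ \alpha \in [0, 1].
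\]
Taking $\alpha = \zeta/(2M)$, we see that it suffices to minimize $A$ over $Y_o$ with error at most $\zeta^2/(4M)$.

Call a flow a \emph{grid flow} if its entries are multiples of $\nu$, where $1/\nu$ is an integer to be chosen. Flow polytopes with integer data are integral, so every point of $Y_o$ is within $\nu$ of a grid flow on every link. The best grid flow $v^*$ therefore has error at most $U^{O(1)}\nu$. One minimum-cost flow computation gives an initial grid flow.

Given a grid flow $v$, let $\tilde A_e$ be the piecewise linear interpolant of $A_e$ with the following nodes: $v_e$, the two ends of the interval, and the points $v_e \pm 2^j\nu$, $j \ge 0$, that lie in it. The function $\tilde A = \sum_e \tilde A_e$ is convex, and $\tilde A \ge A$.

If $v^*_e \ne v_e$, then some node lies between $(v_e + v^*_e)/2$ and $v^*_e$, ends included. At the midpoint, $\tilde A_e$ lies below the chord of $A_e$ from $v_e$ to this node. That chord lies below the chord from $v_e$ to $v^*_e$. Thus
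\[
    \min_{Y_o}\tilde A \le \tilde A\left(\frac{v + v^*}{2}\right) \le \frac{A(v) + A(v^*)}{2}.
\]
Minimizing $\tilde A$ is a linear minimum-cost flow problem with $O(\log(U/\nu))$ parallel arcs per link, and it has an optimal grid flow. Rounding the slopes down to multiples of $\nu$ makes all data integral after scaling, and adds an error of $U^{O(1)}\nu$. So each such problem halves $A(v) - A(v^*)$, up to this error. It remains to take $1/\nu$ equal to a large enough fixed power of $U$ and to repeat the step $O(\Lambda)$ times.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:acc}}]
Split the flow $g$ from \eqref{eq:slater} by origins to get $y \in Y$. For the initial $t$ and $c$ we have $f(y) \le c$ and $\Gamma(y, \tbar, c) \le \ip{\tbar}{g} \le U^3$. Put $\beta_j = 2^{-j}U^3$. Then $\beta_j \ge U^{-2}$ for $j < J$, and $\beta_J \le \eps/U$.

By induction, Lemmas~\ref{lem:restart} and~\ref{lem:acc} show that after $j \le J$ stages
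\[
    \Gamma(y, t, c) \le \beta_j, \qquad |c - (1 - \delta/2)\fbar| \le 2j\eta\fbar \le \frac{\delta}{2}\fbar, \qquad \norm{t} \le U^3 + \sum_{j' < j}\frac{2\beta_{j'}}{\eta} \le \frac{5U^3}{\eta},
\]
with $f(y) \le c$ and $t \ge \tbar$. These bounds include the hypotheses of both lemmas for the next stage.

Let $(y, t, c)$ be the final triple, and let $y^*$ send all demands along shortest paths for $t$. Then $f_e(y^*) \le U$ for all $e$, so $u = y + (y^* - y)/U$ belongs to $Y'$. Using this $u$ in the definition of $\Gamma$, we get
\[
    \ip{\tbar}{f(y)} + Q_c(t) = U\ip{t}{f(y) - f(u)} + \ip{t - \tbar}{c - f(y)} \le U\,\Gamma(y, t, c) \le \eps.
\]
Removing the cycles takes $O(|E|\log|V|)$ operations per origin \citep{st}. It yields $f \in \F$ with $f \le f(y) \le c$. Therefore $\Delta_c(f, t) \le \eps$.

There are $J \cdot O(\Lambda^3/\eta) = O(\Lambda^5/\delta)$ iterations. By Lemma~\ref{lem:oracle}, each solves $O(|O|\Lambda)$ minimum-cost flow problems with $O(|E|\Lambda)$ arcs. Theorem~1.1 of \citet{mcf} states that an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U_1\log U_2$ on a graph with $m$ arcs, when the demands and capacities are integers bounded by $U_1$ and the costs are integers bounded by $U_2$ in absolute value. Here $U_1$ and $U_2$ are $U^{O(1)}$, which gives the stated time.
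\end{proof}

\end{document}
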